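# Dynamic Regressor Extension and Mixing for Non-separable Regressions: A Design for Holonomic Nonlinearities and a Converse for Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic regressor extension and mixing (DREM) converts a vector regression into scalar ones, which can be solved on-line without persistent excitation. We study when this is possible for a *non-separable* regression $y=F(\phi,\theta)$ that is analytic, identifiable and noise-free, on bounded domains. The extension is a finite-dimensional, analytic, continuous-time filter without delays. It may use finitely many derivatives of $\phi$, but none of $y$. The results are: (i) a DREM, effective on an open and dense set of experiments, for every $F$ that is *holonomic* in $\phi$; (ii) a converse for one-hidden-layer networks with at least two inputs, at least two neurons and all weights unknown: a DREM that is effective on some experiment starting from rest exists *only if* the activation is holonomic; and (iii) two refinements: a network admits such a DREM without derivatives exactly when its activation is algebraic, and one derivative suffices for every $F$ when $\phi$ is scalar. Thus identifiable Gaussian and arctangent networks admit a DREM, while tanh networks of the above size admit none.

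## I. Introduction

The DREM procedure [1] filters the data of a linear regression and combines the filtered signals into scalar equations $\mathcal Y_i=\Delta\theta_i$. Ortega, Aranovskiy, Pyrkin, Astolfi and Bobtsov [2] describe what these equations provide: monotonicity of each parameter error, convergence without persistent excitation (PE), and finite-time estimation. They close with the problem of treating $y=F(\phi,\theta)$ when $F$ is not *separable*, that is, not a finite sum of products of a function of $\phi$ and a function of $\theta$.

Subsequent work covers separable regressions under a monotonicity condition [3], [4], and particular exponential nonlinearities, which are removed by differentiation and filtering [5], [6]. Other nonlinear estimators rely on convexity [7] or on a form of PE [8]. The general constructions of [9], [10] assume that the time dependence of the model is given, so their maps change with the input signal. Differential elimination turns identifiable differential-algebraic models into linear regressions [11], but these contain derivatives of $y$. To the best of our knowledge, it has not been determined for which nonlinearities filters can replace those derivatives.

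We address this question for finite-dimensional analytic filters that may use derivatives of $\phi$. Such derivatives are available, for instance, when $\phi$ is a designed input or a reference trajectory. For analytic, identifiable $F$ we prove the following.

**(i)** If $F(\cdot,\theta)$ is holonomic for every $\theta$, there is a DREM with $\Delta\ne0$ on an open and dense set of experiments. No separability, convexity or monotonicity in $\theta$ is needed.

**(ii)** For networks with at least two inputs and two neurons, this condition is *necessary*. If the activation is not holonomic, then $\Delta\equiv0$ on all experiments starting from rest, whatever the dimension of the filter and the number of derivatives of $\phi$.

**(iii)** A network needs no derivatives if and only if its activation is algebraic. If $\phi$ is scalar, one derivative suffices for every $F$.

The design combines elimination [11] with Kreisselmeier's filters [12]. The idea of integrating a linear differential equation to identify a holonomic signal of one variable appears in [13], [14], and our Lemma 1 is a dimension count in the spirit of [15]. The converse is the main contribution. It uses Chen's iterated integrals [16] and a maximal-rank argument of Krener's type [17]. It is a deterministic counterpart of the non-existence theorems for finite-dimensional stochastic filters [18].

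Section II formulates the problem. Section III gives the designs, and Section IV the converse. Section V contains the resulting classification and some examples. Section VI lists open questions.

**Notation.** We write $p=d/dt$ and $\phi^{[r]}=(\phi,\dot\phi,\dots,\phi^{(r)})$, and call a value of $\phi^{[r]}$ a *jet*. Analytic means real analytic. Signals on a compact interval carry the $C^\infty$ topology.

## II. Background Material

### A. Problem formulation

Consider
$$y(t)=F(\phi(t),\theta),\qquad y\in\mathbb R,\quad \phi\in X\subset\mathbb R^n,\quad\theta\in\Theta\subset\mathbb R^m, \tag{1}$$
where $X,\Theta$ are bounded open boxes and $F$ is analytic near $\bar X\times\bar\Theta$.

An *experiment* is a pair $(\theta,\phi)$ with $\phi\in C^\infty(\mathbb R_{\ge0},X)$. It *starts from rest* if all derivatives of $\phi$ vanish at $t=0$. It is *interval exciting* (IE) if, for some $T,\alpha>0$,
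$$\int_0^T[F(\phi(t),\vartheta)-y(t)]^2dt\ge\alpha|\vartheta-\theta|^2\qquad\forall\vartheta\in\bar\Theta .$$

**Assumption 1.** The map $\theta\mapsto F(\cdot,\theta)$ is injective on $\bar\Theta$.

**Definition 1.** An *extension of order $r$* is a finite-dimensional system
$$\dot z=f(t,z,\phi^{[r]},y),\qquad z(0)=z_0(\phi(0),y(0)). \tag{2}$$
The map $z_0$ is arbitrary. The map $f$ is analytic on an open set, in which the signal $\zeta:=(t,z,\phi^{[r]},y)$ remains for all $t\ge0$ in every experiment. A *mixing* is a pair of continuous maps $\Delta(\zeta)\in\mathbb R$, $\mathcal Y(\zeta)\in\mathbb R^m$ such that, in every experiment,
$$\mathcal Y(\zeta(t))=\Delta(\zeta(t))\,\theta\qquad\forall t\ge0. \tag{3}$$

We say that $F$ *admits a DREM of order $r$* if these can be chosen so that $\Delta\not\equiv0$ on some experiment from rest. The DREM is *generically effective* if, for every $T>0$, $\Delta(\zeta(T))\ne0$ on an open and dense set of experiments, and also on an open and dense subset of those from rest.

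**Remark 1.** The class (2) contains the delay-free operators of [2] with analytic coefficients, including Kreisselmeier's extension. It also contains nonlinear gradient estimators and extended Kalman filters for (1). Delays, sampling and discontinuous differentiators are outside it.

### B. Estimation from the scalar regressions

The following standard fact explains the interest of (3); compare [2], [19].

**Proposition 1.** *Let (3) hold with $\Delta(\zeta(T))\neq0$ for some $T>0$. Define*
$$\dot{\bar\Delta}=(1-\bar\Delta)\Delta^2,\qquad \dot{\bar{\mathcal Y}}=(1-\bar\Delta)\Delta\mathcal Y,\qquad \dot{\hat\theta}_i=\gamma_i\bar\Delta(\bar{\mathcal Y}_i-\bar\Delta\hat\theta_i),$$
*with $\bar\Delta(0)=0$, $\bar{\mathcal Y}(0)=0$ and $\gamma_i>0$. Then each $|\hat\theta_i-\theta_i|$ is non-increasing and tends to zero exponentially. Moreover, $\theta=\bar{\mathcal Y}/\bar\Delta$ for $t\ge T$.*

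*Proof.* We have $\bar{\mathcal Y}=\bar\Delta\theta$, where $\bar\Delta$ is non-decreasing and positive from $T$ on. The errors $\tilde\theta_i=\hat\theta_i-\theta_i$ obey $\dot{\tilde\theta}_i=-\gamma_i\bar\Delta^2\tilde\theta_i$. ∎

### C. Holonomic functions

**Definition 2.** An analytic function $g(x)$ is *algebraic* if $P(x,g(x))\equiv0$ for a nonzero polynomial $P$. It is *holonomic* if its partial derivatives of all orders span a finite-dimensional space over the rational functions of $x$.

In one variable, a function is holonomic when it solves a nontrivial linear differential equation with polynomial coefficients. Its complex continuation then has only finitely many singular points. Algebraic functions are holonomic, and the class is closed under sums, products and polynomial substitutions [20].

### D. Recovering the parameters from finitely many numbers

We use a consequence of Frisch's theorem [21].

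**(N)** If $g_1,g_2,\dots$ are analytic near a compact box, then finitely many of them have the same common zeros in the box as the whole sequence.

A smooth map on $\bar\Theta$ *resolves* $\theta\in\Theta$ if it has rank $m$ at $\theta$ and takes its value at $\theta$ nowhere else. Let $M(j,\vartheta)$ be smooth and let $M(j_0,\cdot)$ resolve $\theta$. By compactness and the inverse function theorem, this property persists near $(j_0,\theta)$. Moreover, a continuous map returns $\vartheta$ from $(j,M(j,\vartheta))$ whenever this pair is close to $(j_0,M(j_0,\theta))$.

Let $\Theta_0$ be the set of $\theta\in\Theta$ for which the $m$ functions $\partial_{\theta_i}F(\cdot,\theta)$ are linearly independent.

**Lemma 1.** *Under Assumption 1, $\Theta_0$ is open and dense. There is an integer $\mu\ge1$ such that, for all $\theta\in\Theta_0$:*

*(a) for every $x\in X$, the map $\vartheta\mapsto(\partial_x^\gamma F(x,\vartheta))_{|\gamma|\le\mu}$ resolves $\theta$;*

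*(b) with $K=m\mu$, for almost every jet $\phi^{[K]}$, the map $\vartheta\mapsto y^{[K]}$ defined by (1) resolves $\theta$.*

*Proof.* The complement of $\Theta_0$ is the zero set of an analytic Gram determinant. If the determinant vanished identically, then on an open set of constant rank there would be a nonvanishing vector field along which $F(\cdot,\theta)$ is constant. This contradicts Assumption 1.

Consider the functions $g=F(\cdot,\vartheta)-F(\cdot,\theta)$ and $g=v^\top\nabla_\theta F(\cdot,\theta)$. Apply (N) in the variables $(x,\theta,\vartheta)$ and $(x,\theta,v)$. It gives $\mu$ such that any of these functions vanishes identically if its derivatives of order at most $\mu$ vanish at one point. This proves (a).

For (b), identify a jet with a polynomial curve $\phi(t)$ of degree at most $K$. If the jet fails, one of the functions above satisfies $g\not\equiv0$ and $g\circ\phi=O(t^{K+1})$. Let $o_k$ be the least order of vanishing at $t=0$ of $(\partial^\gamma g)\circ\phi$ over $|\gamma|\le k$. Then $o_0>m\mu$ and $o_\mu=0$. Hence, for some $k$, the number $o:=o_{k+1}$ is finite and $o_k>o+m$.

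There are therefore a derivative $\tilde g=\partial^\gamma g$ and an index $i$ such that $\tilde g\circ\phi$ has order greater than $o+m$, while $(\partial_i\tilde g)\circ\phi$ has order $o$. The coefficients of $t^o,\dots,t^{o+m}$ in $\tilde g\circ\phi$ vanish. Their Jacobian with respect to the coefficients of $1,\dots,t^m$ in $\phi_i$ is triangular and nonsingular. Thus the pair formed by the jet and by $\vartheta$ (or $v$) lies in one of countably many submanifolds of codimension $m+1$. Since $\vartheta,v\in\mathbb R^m$, their projections on the jet space have measure zero. ∎

Given an extension, call $\zeta_*$ *decodable* if there is a continuous map $\Xi$ near $\zeta_*$ such that $\theta=\Xi(\zeta(t))$ whenever the signal $\zeta(t)$ of any experiment is close enough to $\zeta_*$.

**Lemma 2.** *Every extension has a mixing with $\Delta>0$ at all decodable points.*

*Proof.* The set $U$ of decodable points is open. Patch the local maps with a partition of unity and project onto $\bar\Theta$. This gives a bounded continuous map $\Xi$ that returns $\theta$ on all of $U$. Put $\Delta=\min\{1,\operatorname{dist}(\zeta,U^c)\}$, and let $\mathcal Y=\Delta\Xi$ on $U$ and $\mathcal Y=0$ elsewhere. ∎

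## III. A DREM for Holonomic Parameterizations

### A. The general construction

Along any regressor, a holonomic function satisfies a linear time-varying differential equation with finitely many unknown constants. The design identifies that equation, uses it as an exact differentiator of $y$, and then recovers $\theta$.

**Proposition 2.** *Let Assumption 1 hold and let $F(\cdot,\theta)$ be holonomic for every $\theta\in\Theta$. Then $F$ admits a generically effective DREM of some finite order.*

*Proof.* **Step 1: a linear relation.** Let $V^N$ be the space of expressions $\sum_{k=0}^Nc_k(\phi^{[N]})y^{(k)}$ with polynomial coefficients of degree at most $N$. For a subspace $V$, let $V_\theta$ consist of its elements that vanish for all $\phi$ when $y=F(\phi,\theta)$.

After this substitution, $V_\theta$ is the kernel of a Gram matrix taken over a compact box of jets. That matrix is analytic in $\theta$. Consequently,
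$$\{\theta:\dim V_\theta\ge k\}\ \text{ is either }\Theta\text{ or closed and nowhere dense.} \tag{4}$$

By the chain rule and Definition 2, the derivatives $y^{(k)}$ span a finite-dimensional space over the rational functions of the jets of $\phi$. So each $\theta$ has $V^N_\theta\ne0$ for some $N$. By Baire's theorem and (4), one $N$ serves all $\theta$.

Choose $V\subset V^N$ of least dimension such that $V_\theta\neq0$ for all $\theta$. Stack a basis of $V$ in the vector
$$\mathcal L[y]=\sum_{k=0}^sC_k(\phi^{[N]})\,y^{(k)},\qquad C_s\ne0,$$
and identify elements of $V$ with coefficient vectors $\lambda$. Here $s\ge1$ because $F\not\equiv0$.

If $\dim V_\theta\ge2$ for all $\theta$, any hyperplane of $V$ would contradict minimality. The elements of order less than $s$ also form a proper subspace. By (4), there is therefore an open dense set $\Theta_1\subset\Theta_0$ on which $V_\theta$ is a line, spanned by some $\lambda$ with $\lambda^\top C_s\not\equiv0$.

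**Step 2: the extension.** Let $\chi=1-e^{-t}$. Leibniz's rule gives
$$\chi^s\mathcal L[y]=\sum_{k=0}^s(p+1)^k[g_ky],$$
where the vectors $g_k$ are polynomial in $(e^{-t},\phi^{[N+s]})$, $g_s=\chi^sC_s$, and $g_k=O(t^k)$ at $t=0$. With zero initial conditions, define
$$\begin{aligned}\dot z_1&=-z_1+g_0y,\\ \dot z_{k+1}&=-z_{k+1}+z_k+g_ky,\qquad 1\le k<s,\\ \dot\Omega&=-\Omega+\psi\psi^\top,\qquad \psi:=z_s+g_sy .\end{aligned} \tag{5}$$
No derivative of $y$ appears in (5). Since $g_k=O(t^k)$, there are no initial-condition terms, and
$$\psi=(p+1)^{-s}\big[\chi^s\mathcal L[y]\big].$$
Hence $\ker\Omega(T)$ consists of the $\lambda$ with $\lambda^\top\mathcal L[y]=0$ on $[0,T]$. In particular, it contains $V_\theta$.

**Step 3: generic experiments.** Fix $T>0$ and consider the conditions:

- $\theta\in\Theta_1$ and $\ker\Omega(T)=V_\theta$;
- $\lambda^\top C_s(\phi^{[N]}(T))\ne0$ for $\lambda$ spanning $V_\theta$;
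- the jet $\phi^{[K]}(T)$ is as in Lemma 1(b).

For $\theta\in\Theta_1$, the values of $\mathcal L[y]$ over all jets span $V_\theta^\perp$. By analyticity, its values at $\dim V-1$ distinct times in $(0,T)$ are independent for a dense set of jets at those times. This gives the first condition. The other two hold for a dense set of jets at $T$. All three can thus be met by an arbitrarily small change of $(\theta,\phi)$ that leaves $\phi$ unchanged near $t=0$.

**Step 4: decoding.** Put $r=N+s+K$, and let $\zeta_*=\zeta(T)$ for an experiment as in Step 3. Consider any experiment, with parameter $\theta'$, whose signal $\zeta$ is close to $\zeta_*$ at some time. The smallest eigenvalue of its matrix $\Omega$ is simple, and $0\ne V_{\theta'}\subset\ker\Omega$. So $V_{\theta'}$ is spanned by the corresponding unit eigenvector $\lambda$, which can be chosen continuously in $\Omega$.

Along this experiment $\lambda^\top\psi\equiv0$. Near the time considered we therefore have
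$$y=-\frac{\lambda^\top z_s}{\lambda^\top g_s}.$$
Differentiating $K$ times and using (5) expresses $y^{[K]}$ as a continuous function of $\zeta$. By the third condition, $\theta'$ is a continuous function of $(\phi^{[K]},y^{[K]})$. Thus $\zeta_*$ is decodable.

Lemma 2 now gives $\Delta(\zeta(T))>0$ on a dense set of experiments. The set on which this inequality holds is open by continuity. ∎

**Remark 2.** The filters (5) are stable, and $\zeta(T)$ depends continuously on $y$ in the supremum norm. Where $\Delta\ne0$, the estimate $\mathcal Y/\Delta$ is therefore continuous under bounded output noise, which is not true of a formula containing $\dot y$. The last step of the mixing inverts a known static map, and we do not claim a closed form for it.

### B. Two cases that need fewer derivatives

**Proposition 3.** *Let Assumption 1 hold.*

*(a) If every $F(\cdot,\theta)$ is algebraic, then $F$ admits a generically effective DREM of order $0$.*

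*(b) If $n=1$, then $F$ admits a DREM of order $1$ with $\Delta(\zeta(t))>0$ whenever $\theta\in\Theta_0$ and $\phi(t)\ne\phi(0)$.*

*Proof.* (a) Repeat Step 1 with spaces $V$ of polynomials in $(\phi,y)$, minimizing first the degree in $y$ and then the dimension. For $\theta$ in an open dense subset of $\Theta_0$, the space $V_\theta$ is spanned by one polynomial $P$. By the minimality of the degree and (4), we may also assume $\partial_yP(x,F(x,\theta))\not\equiv0$.

Let $\psi(\phi,y)$ be a basis of $V$, and set $\dot\Omega=-\Omega+\psi\psi^\top$, $\Omega(0)=0$. As in Step 3, a dense set of experiments has $\ker\Omega(T)=V_\theta$ and $\partial_yP(\phi(T),y(T))\ne0$. As in Step 4, near such a point $P$ is a continuous function of $\Omega$. Implicit differentiation gives $\partial_x^\gamma F(\phi,\theta)$, $|\gamma|\le\mu$, as continuous functions of $\zeta$. Lemmas 1(a) and 2 complete the proof.

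(b) With zero initial conditions, take $\dot z_*=\dot\phi$ and $\dot z_k=\phi^ky\dot\phi$ for $0\le k\le N$. Then
$$\phi(0)=\phi(t)-z_*(t),\qquad z_k(t)=\int_{\phi(0)}^{\phi(t)}x^kF(x,\theta)\,dx .$$
An analytic function whose moments on an interval all vanish is zero. Apply (N) to the moments of the functions $g$ in the proof of Lemma 1, with the two endpoints as additional variables. It gives one $N$ for which these integrals resolve every $\theta\in\Theta_0$ whenever the endpoints differ. Lemma 2 applies. ∎

## IV. Necessity of the Holonomic Condition for Networks

### A. The impossibility result

Consider the network
$$F(\phi,\theta)=a_0+\sum_{j=1}^Ja_j\,h(b_j^\top\phi+c_j), \tag{6}$$
where $\theta$ collects all the $a_j,b_j,c_j$. The known activation $h$ is analytic on an open interval containing all its arguments. The boxes $X$ and $\Theta$ may be arbitrarily small.

**Proposition 4.** *Consider (6) and any extension of order $r$. Assume either*

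**(C1)** *$r=0$ and $h$ is not algebraic, or*

**(C2)** *$n\ge2$, $J\ge2$ and $h$ is not holonomic.*

*Then the following hold.*

*(a) Every mixing has $\Delta\equiv0$ on all experiments from rest.*

*(b) Under Assumption 1, for every map $\Xi$, continuous or not, there is an IE experiment from rest in which $\Xi(\zeta(t))$ does not converge to $\theta$.*

We will show that a small change of $\theta$ can be cancelled *exactly*, in the filter state, by a small change of $\phi$. A rescaling reduces the arbitrary filter (2) to iterated integrals of polynomials. These integrals can be steered freely unless the network has a polynomial conservation law, and such a law forces $h$ to be holonomic.

Fix $x_0\in X$ and $\theta^*\in\Theta$, and put
$$y_0=F(x_0,\theta^*),\qquad \sigma_j=b_j^{*\top}x_0+c_j^*,\qquad h_j(u)=h(\sigma_j+u)-h(\sigma_j).$$
For $(a,b)=(a_j,b_j)_{j=1}^J$ in a small ball $\mathcal S$ around $(a^*,b^*)$, choose $c_j=\sigma_j-b_j^\top x_0$ and $a_0=y_0-\sum_ja_jh(\sigma_j)$. This embeds $\mathcal S$ in $\Theta$ and gives the models
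$$F_{a,b}(x)=y_0+\sum_{j=1}^Ja_jh_j\big(b_j^\top(x-x_0)\big). \tag{7}$$
All their experiments with $\phi(0)=x_0$ have the same $z(0)$. Note that (7) is defined near $x_0$ for *every* $(a,b)$, also outside $\mathcal S$.

### B. Conservation laws

A *path* is a smooth map $\xi:[0,T]\to\mathbb R^n$ that vanishes, with all its derivatives, at $0$. It is a *loop* if the same holds at $T$. A *family* of paths depends smoothly on finitely many parameters, and its duration $T$ may vary.

Let $\mathcal P$ be the space of polynomials $L(\xi^{[r]},\eta)$ with $\eta\in\mathbb R$. Let $\mathcal T\subset\mathcal P$ consist of the time derivatives of polynomials in $\xi^{[r-1]}$, with $\mathcal T=0$ if $r=0$.

Let $H$ be analytic on a ball around $0\in\mathbb R^n$. We call $L\in\mathcal P$ a *conservation law* of $H$ if
$$\int_0^TL(\xi^{[r]},H(\xi))\,dt=0$$
for every loop in that ball. All elements of $\mathcal T$ are conservation laws.

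**Lemma 3.** *Under (C1), let $H(\xi)=h_1(\xi_1)$. Under (C2), let $H(\xi)=h_1(\xi_1)+\kappa h_2(\xi_2)$, with $\kappa$ outside a suitable countable set. Then every conservation law of $H$ belongs to $\mathcal T$.*

*Proof.* Let $E_i=\sum_k(-p)^k\,\partial/\partial\xi_i^{(k)}$ be the Euler–Lagrange operators, and $E=(E_1,\dots,E_n)$. Taking variations of loops shows that a conservation law satisfies $E[L(\xi^{[r]},H(\xi))]=0$.

Under (C1), this says that $L(\xi,h_1(\xi_1))$ is constant. The constant is zero, and $L=0$ because $h_1$ is not algebraic.

Assume (C2). Suppose first that $L$ does not contain $\eta$ and $E[L]=0$. Each homogeneous part $L'$ of degree $k\ge1$ then satisfies
$$kL'=\xi^\top E[L']+pR=pR$$
for a polynomial $R$, by Euler's identity and integration by parts. Since $pR$ has order at most $r$, $R$ has order less than $r$. Thus $L\in\mathbb R\oplus\mathcal T$.

Now fix a degree, and let $W$ be a complement of $\mathbb R\oplus\mathcal T$ among the polynomials of at most that degree. We claim that
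$$W\ni L\longmapsto E\big[L(\xi^{[r]},h_1(\xi_1)+\kappa h_2(\xi_2))\big] \tag{8}$$
is injective for all but finitely many $\kappa$. Taking the union over all degrees then proves the lemma, since a nonzero constant is not a conservation law.

The map (8) is represented by a finite matrix that is polynomial in $\kappa$. If the claim fails, Cramer's rule gives a polynomial family $L_0+\kappa L_1+\cdots$ in its kernel. Dividing by a power of $\kappa$, we may assume $L_0\ne0$. Put $Q=\partial_\eta L_0$, and let a bar denote the substitution $\eta=h_1(\xi_1)$. The coefficients of $\kappa^0$ and $\kappa^1$ give
$$E[\bar L_0]=0,\qquad E\big[\bar Q\,h_2(\xi_2)+\bar L_1\big]=0. \tag{9}$$
The first equation implies $Q\ne0$, since otherwise $L_0\in\mathbb R\oplus\mathcal T$.

Suppose that $\bar Q$ depends on some $\xi_1^{(k)}$, and take the largest such $k\ge0$. The first component of the second equation in (9) has the form
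$$\sum_{l=0}^k\alpha_l\,h_2^{(l)}(\xi_2)+\alpha=0,\qquad \alpha_k=(-\dot\xi_2)^k\frac{\partial\bar Q}{\partial\xi_1^{(k)}}\not\equiv0,$$
where $\alpha$ and the $\alpha_l$ are polynomial in $\xi_2$. Freeze the other jet variables at values for which $\alpha_k\not\equiv0$. Differentiating in $\xi_2$ until $\alpha$ disappears shows that $h_2$ is holonomic, a contradiction.

Hence $\bar Q$ is independent of $\xi_1$ and its derivatives. It therefore equals the polynomial $Q^\circ$ obtained from $Q$ by setting these variables and $\eta$ to zero. As $h_1$ is not algebraic, $Q=Q^\circ$. So $L_0=\eta Q^\circ+\ell(\xi^{[r]})$ for a polynomial $\ell$, and the first equation in (9) gives
$$Q^\circ\,h_1'(\xi_1)+E_1[\ell]=0 .$$
Then $h_1'$ is a polynomial, again a contradiction. ∎

### C. Iterated integrals

Choose a basis $\{L_\beta\}$ of a complement of $\mathcal T$ in $\mathcal P$. For a path $\xi$ and an *arbitrary* smooth signal $\eta$, define, for words $w$ in the letters $\beta$,
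$$S_\emptyset=1,\qquad S_{w\beta}(t)=\int_0^tS_w\,L_\beta(\xi^{[r]},\eta)\,d\tau .$$
Let $\mathcal A$ be the set of finite sums $\sum_wP_w(\xi^{[r-1]})S_w$ with polynomial $P_w$ (constant if $r=0$).

We use the following facts of Chen [16]. A product of iterated integrals is a linear combination of iterated integrals. For finitely many letters and words of length at most $N$, the collection $(S_w(T))$, called the *signature*, lies in a connected Lie group $G$. The Lie algebra $\mathfrak g$ of $G$ is the free nilpotent one of step $N$ on those letters. The signature of a concatenation is the product of the signatures.

**Lemma 4.** *(a) The set $\mathcal A$ is closed under products and under $A\mapsto\int_0^tLA\,d\tau$ for $L\in\mathcal P$. The resulting formulas do not depend on $(\xi,\eta)$.*

*(b) Let $\eta=H(\xi)$, with $H$ as in Lemma 3. For each $G$, there is a family of loops whose signature is a submersion into $G$. There is also a family of paths for which the pair formed by $\xi^{[r]}(T)$ and the signature is a submersion into $\mathbb R^{n(r+1)}\times G$.*

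*Proof.* (a) Only the integral needs proof. Write $LP_w=pR+\sum_\beta c_\beta L_\beta$. The terms with $L_\beta$ integrate to elements of $\mathcal A$. For the remaining term, the empty word gives $R-R(0)$, and
$$\int_0^t(pR)\,S_{w'\beta}\,d\tau=R\,S_{w'\beta}-\int_0^tR\,L_\beta\,S_{w'}\,d\tau .$$
Induction on the length of the word proves the claim.

(b) To a family of loops with signature $g(u)$, and a base point, associate the subspace
$$\mathfrak a=\operatorname{span}\{(\partial_{u_i}g)\,g^{-1}\}\subset\mathfrak g .$$
Choose a family with $\dim\mathfrak a$ maximal, and let $g_0$ be its signature at the base point. Let $(g_1,\mathfrak a_1)$ come from any other family.

Concatenating the two families gives the subspace $\mathfrak a+\operatorname{Ad}_{g_0}\mathfrak a_1$. By maximality, $\operatorname{Ad}_{g_0}\mathfrak a_1\subset\mathfrak a$. The choice $\mathfrak a_1=\mathfrak a$ shows that $\operatorname{Ad}_{g_0}\mathfrak a=\mathfrak a$, and hence every $\mathfrak a_1$ lies in $\mathfrak a$. Concatenating in the opposite order now gives $\operatorname{Ad}_{g_1}\mathfrak a=\mathfrak a$ for every loop. Differentiating this relation along the maximal family yields $[\mathfrak a,\mathfrak a]\subset\mathfrak a$.

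The projection of $\mathfrak a$ on $\mathfrak g/[\mathfrak g,\mathfrak g]$ contains the derivative of $(\int L_\beta\,dt)_\beta$ along every family of loops. Any two loops are joined by a family. If the projection were not onto, a nontrivial combination of the $L_\beta$ would therefore have the same integral on all loops. Constant loops with $T\to0$ show that this integral is zero, which contradicts Lemma 3.

A subalgebra of a nilpotent Lie algebra that projects onto $\mathfrak g/[\mathfrak g,\mathfrak g]$ is the whole algebra. Thus $\mathfrak a=\mathfrak g$, which proves the first claim. For the second, append to this family a path whose final jet varies freely. ∎

### D. Proof of Proposition 4

Let $\mathcal E$ be the set of triples $(T,(a,b),\varphi)$, where $T>0$, $(a,b)\in\mathcal S$, and $\varphi:[0,1]\to X$ is smooth and starts from rest at $x_0$. Such a triple describes the experiment with model (7) and regressor $\phi(t)=\varphi(t/T)$. Define its *endpoint*
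$$q=\big(T,\ \phi^{[r]}(T),\ z(T)\big).$$

The set $\mathcal E$ is convex, and $q$ is analytic on its finite-dimensional affine sections. Each minor of the derivative of $q$, taken in fixed directions, is continuous on $\mathcal E$ and analytic along segments. It therefore either vanishes identically or is nonzero on an open dense set.

Let $\rho$ be the largest rank of $q$ with respect to $(T,\varphi)$, with $(a,b)$ held fixed. Steps 1–3 show that *the rank remains at most $\rho$ when $(a,b)$ varies too*. Let $\omega$ be any exterior product of $\rho+1$ differentials of components of $q$. By the definition of $\rho$, it vanishes on every family of experiments with fixed $(a,b)\in\mathcal S$.

Call an input $(\phi,y)$ *small* if $T$ is small and $(\phi^{[r]},y)$ stays close to $(x_0,0,\dots,0,y_0)$. For small inputs, (2) has a solution in the domain of $f$, whether or not (1) holds.

**Step 1: continuation to steep networks.** Given a path $\xi$ and a signal $\eta$ on $[0,T]$, define on $[0,\varepsilon T]$
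$$\phi_\varepsilon(t)=x_0+\varepsilon^{r+1}\xi(t/\varepsilon),\qquad y_\varepsilon(t)=y_0+\varepsilon\,\eta(t/\varepsilon). \tag{10}$$
Take a compact family of paths and let $\eta=H(\xi)$. For small $\varepsilon>0$ the inputs (10) are small, and $y_\varepsilon=F_{a^\varepsilon,b^\varepsilon}(\phi_\varepsilon)$ with
$$a^\varepsilon_1=\varepsilon,\qquad a^\varepsilon_2=\kappa\varepsilon,\qquad b^\varepsilon_1=\varepsilon^{-r-1}e_1,\qquad b^\varepsilon_2=\varepsilon^{-r-1}e_2 .$$
Here $e_i$ are the coordinate vectors and the other weights are zero. Under (C1) the second neuron is omitted.

We claim that $\omega$ vanishes on this family. Fix $\varepsilon$ and replace $\xi$ by $\delta\xi$. For small $\delta$, the response to the model (7) is defined and analytic for all $(a,b)$ in a ball containing both $\mathcal S$ and $(a^\varepsilon,b^\varepsilon)$. The pullback of $\omega$ vanishes for $(a,b)\in\mathcal S$, hence also at $(a^\varepsilon,b^\varepsilon)$. For these last weights the inputs are small for all $\delta\in[0,1]$. Analytic continuation to $\delta=1$ proves the claim.

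**Step 2: expansion in $\varepsilon$.** Now let $\eta$ be arbitrary. In the time $\tau=t/\varepsilon$, the filter driven by (10) is
$$\frac{dz}{d\tau}=\varepsilon f\big(\varepsilon\tau,\ z,\ x_0+\varepsilon^{r+1}\xi,\ \varepsilon^r\xi',\dots,\varepsilon\xi^{(r)},\ y_0+\varepsilon\eta\big). \tag{11}$$
Expand $z=z(0)+\sum_{k\ge1}\varepsilon^kZ_k(\tau)$. Then $dZ_k/d\tau$ is a polynomial in $\tau,Z_1,\dots,Z_{k-1}$ with coefficients in $\mathcal P$. By Lemma 4(a), $\tau$ and all the $Z_k$ belong to $\mathcal A$.

Each Taylor coefficient of $q$ is therefore a fixed polynomial in $\xi^{[r]}(T)$ and finitely many $S_w(T)$. It follows that, on any family $(\xi,\eta)$, the coefficient of $\varepsilon^k$ in $\omega$ is the pullback of a fixed analytic form $\omega_k$ on $\mathbb R^{n(r+1)}\times G$. The group $G$ depends on $k$.

Apply Step 1 to the family of paths in Lemma 4(b). The pullback of $\omega_k$ by a submersion is zero, so $\omega_k$ vanishes on an open set. By connectedness, $\omega_k=0$ for every $k$.

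**Step 3: varying the parameters.** Take any family of small experiments in $\mathcal E$, now with $(a,b)$ varying. Put $\xi=\phi-x_0$ and $\eta=y-y_0$. The solution of (11), and hence the pullback of $\omega$, is analytic in $\varepsilon\in[0,1]$. By Step 2, all Taylor coefficients of this pullback at $\varepsilon=0$ vanish. So it vanishes at $\varepsilon=1$, which is the original family.

Small experiments form a nonempty open subset of $\mathcal E$. Hence $\omega=0$ on all of $\mathcal E$, and the total rank of $q$ is at most $\rho$.

**Step 4: proof of (a).** On an open dense subset of $\mathcal E$, the rank with respect to $(T,\varphi)$ equals $\rho$. At such a point, choose $\rho$ directions that realize this rank and apply the constant rank theorem. It gives the following property.

**(A)** For every $(a',b')$ near $(a,b)$, there is a nearby experiment with weights $(a',b')$ and the same endpoint $q$.

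Since $h$ is not constant, $h_1(b_1^\top(\phi(T)-x_0))\ne0$ on another open dense subset. There, the equation $F_{a',b'}(\phi(T))=y(T)$ defines a hypersurface of $\mathcal S$ through $(a,b)$. As $\dim\mathcal S\ge2$, it contains other points arbitrarily close to $(a,b)$.

By (A), we obtain two experiments with $\theta'\ne\theta$ and the same $\zeta(T)$. Then (3) gives $\Delta(\zeta(T))(\theta-\theta')=0$. Thus $\Delta(\zeta(T))=0$ on a dense subset of $\mathcal E$, and on all of $\mathcal E$ by continuity. Since $x_0$ and $\theta^*$ were arbitrary, (a) follows.

**Step 5: proof of (b).** Repeat Steps 1–3 with the regressors that return to rest at $x_0$ at time $T$. The final jet is now fixed, and Step 2 uses the family of loops in Lemma 4(b). Property (A) follows on an open dense set of these experiments.

Take $\theta^*\in\Theta_0$ and a regressor of this kind that passes through a jet given by Lemma 1(b). Its data determine $\theta^*$ uniquely, and $\int_0^T\nabla_\theta F\,\nabla_\theta F^\top dt>0$. So this experiment is IE, and so are all nearby ones.

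By (A), there are two IE experiments with $\theta\ne\theta'$ and the same $T$ and $z(T)$. Continue both with $\phi\equiv x_0$, which gives $y\equiv y_0$. Their signals $\zeta(t)$ agree for all $t\ge T$, so $\Xi(\zeta(t))$ cannot converge to both parameters. ∎

**Remark 3.** The restrictions $n\ge2$ and $J\ge2$ in (C2) enter through Lemma 3. If $y$ depends on $\phi$ only through one scalar $\sigma=b^\top\phi$, then $y\dot\sigma$ is a time derivative for every activation. Proposition 3(b) exploits this conservation law.

## V. Classification and Examples

### A. Classification of activations

**Proposition 5.** *Consider the network (6) under Assumption 1.*

- *It admits a DREM of order $0$ if and only if $h$ is algebraic.*
- *If $n\ge2$ and $J\ge2$, it admits a DREM of some finite order if and only if $h$ is holonomic.*
- *If $n=1$, it admits a DREM of order $1$.*

*In each positive case, the DREM can be chosen generically effective.*

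*Proof.* If $h$ is algebraic or holonomic, so is every $F(\cdot,\theta)$. Sufficiency follows from Propositions 2 and 3, and necessity from Proposition 4(a). ∎

For identifiable networks with $n,J\ge2$ this gives the following table.

| Activation | DREM in the sense of Definition 1 |
|---|---|
| $u/\sqrt{1+u^2}$, rational functions | exists without derivatives |
| $e^{-u^2}$, $\sin$, $\arctan$, $\operatorname{erf}$, GELU | exists, and requires derivatives of $\phi$ |
| $\tanh$, logistic, softplus, SiLU | does not exist, for any order |

The functions in the last row have infinitely many complex singularities, so they are not holonomic. Their failure is not due to a lack of identifiability. For tanh networks, for example, Assumption 1 holds on small boxes around generic weights [22].

### B. Explicit relations

The linear relation used in Proposition 2 is often easy to write down. For an arctangent network, put $u_j=b_j^\top\phi+c_j$. Then
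$$\prod_j(1+u_j^2)\,\dot y=\sum_ja_j\dot u_j\prod_{l\ne j}(1+u_l^2).$$
Writing this as $P\dot y=R$ gives the homogeneous relation $R\,p[P\dot y]-\dot RP\dot y=0$.

For $y=\sum_{j=1}^Ja_je^{b_j^\top\phi}$, define $B_{j,0}=1$ and $B_{j,k+1}=\dot B_{j,k}+(b_j^\top\dot\phi)B_{j,k}$. Then $y^{(k)}=\sum_jB_{j,k}a_je^{b_j^\top\phi}$, and hence
$$\det\big[\,B_{1,k}\ \cdots\ B_{J,k}\ \ y^{(k)}\,\big]_{k=0}^J=0 .$$

Proposition 2 is not limited to (6). It also covers identifiable sums of Gaussian radial basis functions with unknown amplitudes, centres and covariance matrices.

Finally, consider the scalar model $y=\theta_1+\theta_2e^{\theta_3\phi}$, with $\theta_2\theta_3\ne0$ on $\bar\Theta$. It contains the families (7) with $J=1$ and $h=\exp$, which is all that the proof of Proposition 4 uses. By that proof and Proposition 3(b), the least order of a DREM for this model is exactly one.

## VI. Future Work

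Proposition 2 gives a finite order and a finite filter dimension, but not their least values. Quantitative noise bounds and closed forms for the final inversion also remain to be found.

The converse is proved for networks, analytic filters and experiments from rest. It does not cover a single neuron with several inputs when $r\ge1$, or filters that are effective only on experiments that start in motion. A necessary and sufficient condition for an arbitrary $F$ with measured regressor derivatives is open.

## References

[1] S. Aranovskiy, A. Bobtsov, R. Ortega and A. Pyrkin, "Performance enhancement of parameter estimators via dynamic regressor extension and mixing," *IEEE Trans. Automatic Control*, vol. 62, 2017.

[2] R. Ortega, S. Aranovskiy, A. Pyrkin, A. Astolfi and A. Bobtsov, "New results on parameter estimation via dynamic regressor extension and mixing: Continuous and discrete-time cases," arXiv:1908.05125, 2019.

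[3] R. Ortega, V. Gromov, E. Nuño, A. Pyrkin and J. G. Romero, "Parameter estimation of nonlinearly parameterized regressions without overparameterization nor persistent excitation: Application to system identification and adaptive control," arXiv:1910.08016, 2019.

[4] R. Ortega, J. G. Romero and S. Aranovskiy, "A new least squares parameter estimator for nonlinear regression equations with relaxed excitation conditions and forgetting factor," arXiv:2205.00099, 2022.

[5] A. Bobtsov, R. Ortega, S. Aranovskiy and R. Cisneros, "On-line estimation of the parameters of the windmill power coefficient," *Systems & Control Letters*, 2022.

[6] R. Ortega, A. Bobtsov, R. Costa-Castelló and N. Nikolaev, "Parameter estimation of two classes of nonlinear systems with non-separable nonlinear parameterizations," *Automatica*, 2024.

[7] A. Annaswamy, F. Skantze and A.-P. Loh, "Adaptive control of continuous time systems with convex/concave parametrization," *Automatica*, vol. 34, 1998.

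[8] I. Tyukin, E. Steur, H. Nijmeijer and C. van Leeuwen, "Adaptive observers and parameter estimation for a class of systems nonlinear in the parameters," *Automatica*, vol. 49, 2013.

[9] P. Bernard and V. Andrieu, "Luenberger observers for nonautonomous nonlinear systems," *IEEE Trans. Automatic Control*, vol. 64, 2019.

[10] B. Yi, L. Fang and R. Ortega, "On the solvability of parameter estimation-based observers for nonlinear systems," arXiv:2603.09076, 2026.

[11] L. Ljung and T. Glad, "On global identifiability for arbitrary model parametrizations," *Automatica*, vol. 30, 1994.

[12] G. Kreisselmeier, "Adaptive observers with exponential rate of convergence," *IEEE Trans. Automatic Control*, vol. 22, 1977.

[13] M. Mboup, "Parameter estimation for signals described by differential equations," *Applicable Analysis*, vol. 88, 2009.

[14] D. Batenkov, "Moment inversion problem for piecewise D-finite functions," *Inverse Problems*, vol. 25, 2009.

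[15] E. D. Sontag, "For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification," *J. Nonlinear Science*, vol. 12, 2002.

[16] K.-T. Chen, "Integration of paths, geometric invariants and a generalized Baker–Hausdorff formula," *Annals of Mathematics*, vol. 65, 1957; and "Iterated path integrals," *Bull. Amer. Math. Soc.*, vol. 83, 1977.

[17] A. J. Krener, "A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems," *SIAM J. Control*, vol. 12, 1974.

[18] M. Hazewinkel, S. I. Marcus and H. J. Sussmann, "Nonexistence of finite-dimensional filters for conditional statistics of the cubic sensor problem," *Systems & Control Letters*, vol. 3, 1983.

[19] M. Korotina et al., "Persistent excitation is unnecessary for on-line exponential parameter estimation: A new algorithm that overcomes this obstacle," arXiv:2106.08773, 2021.

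[20] L. Lipshitz, "D-finite power series," *J. Algebra*, vol. 122, 1989.

[21] J. Frisch, "Points de platitude d'un morphisme d'espaces analytiques complexes," *Inventiones Mathematicae*, vol. 4, 1967.

[22] H. J. Sussmann, "Uniqueness of the weights for minimal feedforward nets with a given input-output map," *Neural Networks*, vol. 5, 1992.
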